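# No Regret, Yet Exploitable: The Cost of Self-Play under Low Online Bellman-Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Liu and Yu proved two guarantees for zero-sum Markov games with general function approximation. Low *online* Bellman-Eluder (BE) dimension gives low regret against every opponent, and low *multi-agent* BE dimension lets self-play find a Nash policy. We ask whether either measure can do the job of the other. Neither can, and for self-play we determine the price.

With horizon $H$, online dimension $d$ and $B$ actions for the opponent, learning a Nash policy to constant accuracy takes $\exp(\Theta(\sqrt{H\log B\log d}))$ episodes in the main range of parameters, up to polynomial factors. The lower bound holds even when the function class is closed under the Nash and best-response Bellman operators. The upper bound is independent of the number of the learner's own actions, and its exploiter never learns a best response. For closed classes in turn-based games, the price drops to a polynomial. In the other direction, we give games of multi-agent BE dimension at most four in which one fixed opponent inflicts linear regret for exponentially many episodes.

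## 1 Introduction

Agents trained by self-play with function approximation can defeat the best human players and still lose to an adversary that has found their blind spot [15]. Some training systems therefore include exploiters, whose task is to find such blind spots first [14]. This points to two different demands on a learning agent. One is that no opponent can beat it for long while it keeps learning. The other is that it can produce a fixed policy that no opponent can beat.

In tabular and linear Markov games (MGs), both demands can be met with polynomially many samples [2, 17, 20]. For general function classes, Jin, Liu and Yu [8] meet them under two different complexity measures. Their online theorem uses the *online BE dimension*, which involves only the Nash Bellman operator. Their self-play theorem uses the *multi-agent BE dimension*, which also involves the best-response operators.

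One might expect a single measure to be enough. A no-regret learner repairs every flaw that it is shown, so self-play only has to supply a good opponent, and the function class already contains all the best-response values. Conversely, a learner that copes with a best response might be expected to cope with any weaker opponent. This leads to our question:

<p align="center"><b>Can the online BE dimension replace the multi-agent BE dimension, or conversely, and at what cost?</b></p>

Our contributions are as follows.

- **A lower bound.** We construct games with online dimension $O(H)$ that satisfy all the realizability and completeness assumptions of [8], and in which self-play needs $2^{\Omega(\sqrt H)}$ episodes (Theorem 4). This cannot happen with one player, where the same hypotheses give polynomial sample complexity [7].
- **A matching algorithm.** We give an algorithm whose exponent matches the lower bound up to a constant, jointly in $H$, $B$ and $d$ (Theorem 3 and Corollary 5). It needs no completeness or dimension assumption on the best-response operators.
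- **A polynomial case.** For turn-based games with a self-complete class, the online dimension suffices for polynomial sample complexity (Theorem 6). The bound has a factor $B$, which is necessary up to logarithms.
- **The converse.** Constant multi-agent BE dimension does not give polynomial regret, even against a fixed and known opponent (Theorem 7).

| Hypotheses | Regret against any opponent | Episodes to learn a Nash policy |
|---|---|---|
| Low online dimension, $Q^\star$ realizable, Nash completeness | $\mathrm{poly}\cdot\sqrt K$ [8] | $2^{\Omega(H)}$ |
| The same, with best-response values realizable | $\mathrm{poly}\cdot\sqrt K$ [8] | $\exp\Theta(\sqrt{H\log B\log d})$ |
| Low online dimension, self-completeness | $\mathrm{poly}\cdot\sqrt K$ [8] | $\exp\Theta(\sqrt{H\log B\log d})$ |
| The same, turn-based | $\mathrm{poly}\cdot\sqrt K$ [8] | $B\cdot\mathrm{poly}$ |
| Low multi-agent dimension, realizability, completeness | linear for $2^{\Omega(H)}$ episodes | poly [8] |

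All our results concern sample complexity. We make no claim of computational efficiency.

**Technical Challenges.** The online dimension controls the difference between a candidate function and a Nash backup such as $Q^\star$. It does not control the difference between two candidates for a best-response value. An exploiter can therefore generalize about *whether* a weakness exists, but it can track the size of that weakness only up to a factor of about $\sqrt d$ per step.

The lower bound makes these factors compound. The difficulty is that any long combination lock seen by the Nash operator raises the online dimension. We hide the locks from that operator by giving the main player a perfect defence that she does not know.

The upper bound pays the factor once every $L$ steps and uses random play in between. Its exploiter only has to expose a Bellman error of the main player, which may be exponentially faint. We show that the number of repairs grows only polylogarithmically as the errors get fainter.

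### 1.1 Related Works

**Markov games.** Online play against arbitrary opponents is studied in [12, 17, 20], and self-play in [2, 20]. The closest works to ours are [8] and Huang et al. [5]. Both treat the two settings with general function classes, under separate complexity measures. Later model-free self-play guarantees also impose completeness and a complexity bound on policy-dependent Bellman operators [21, 22]. Foster et al. [4] study equilibrium learning in terms of a model class. We know of no earlier work that determines what the online measure implies for self-play. Under our hypotheses, uniform exploration gives a bound of order $(|\mathcal A|B)^H$.

**Markov decision processes.** The Eluder dimension is due to [13]. Its version centered at one function is studied in [11], and the BE dimension comes from [7].

Our lower bound borrows the idea of geometrically shrinking an uninformed learner's signal from the lower bounds for linear $Q^\star$ [16, 18, 19]. A root-exponential dependence on $H$ appears in the lower bound of [19], and in the $\exp(\tilde O(\sqrt H))$ algorithm of Kane et al. [9] for deterministic transitions and linear optimal values. We follow [9] in balancing brute force inside blocks against error amplification across blocks. The hardness in those works comes from a failure of completeness, whereas our hard games are exactly complete.

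We also use elimination in the style of [6], the corrected squared loss of [1], importance weighting of trajectories [10], and policy covers built forward in time [3].

## 2 Preliminaries

We consider a two-player zero-sum episodic MG with horizon $H$, finite action sets $\mathcal A$ and $\mathcal B$, transitions $\mathbb P_h$, mean rewards $r_h$ and a fixed initial state $s_1$. Rewards may be random. They are nonnegative and sum to at most $1$ in each episode. Both players' actions are observed.

We write $B=|\mathcal B|$ and $z=(s,a,b)$. For a policy $\mu$ of the max-player, $f_h(s,\mu,b)$ denotes $\mathbb E_{a\sim\mu_h(s)}f_h(s,a,b)$. Following [2], a game is *turn-based* if at every step one of the two players has a single available action.

**Value functions.** Let $V^{\mu,\nu}$ and $Q^{\mu,\nu}$ be the values of a policy pair. Let $V^{\mu,\dagger}$ and $Q^{\mu,\dagger}$ be the values of $\mu$ against its best response, and let $V^\star$ and $Q^\star$ be the Nash values.

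**Learning objective.** The *exploitability* of $\mu$ is $V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)$. A policy is *$\epsilon$-Nash* if its exploitability is at most $\epsilon$. In *self-play*, the learner controls both players and must output an $\epsilon$-Nash policy for the max-player. In the *online* setting, an opponent chooses $\nu^k$ in episode $k$, and the learner's regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\mu^k,\nu^k}(s_1)\big].$$
Our algorithms output Markov policies. Our lower bounds allow randomized, history-dependent policies.

### 2.1 Function Approximation

The learner knows finite product classes $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\prod_h\mathcal G_h$ of $[0,1]$-valued functions of $z$. We set $f_{H+1}=0$.

For $f\in\mathcal F$, let $\mu_{f,h}(s)$ be a maximin strategy of the matrix $f_h(s,\cdot,\cdot)$, and let $V_{f,h}(s)$ be its value. For $g\in\mathcal F$, let $\nu_{f,g,h}(s)$ be an action minimizing $g_h(s,\mu_f,\cdot)$. As in [8], ties are broken by a fixed rule, which we regard as part of the problem. The Nash and best-response Bellman operators are
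$$\mathcal T_hf_{h+1}=r_h+\mathbb P_hV_{f,h+1},\qquad \mathcal T_h^\mu f_{h+1}=r_h+\mathbb P_h\big[\min_b f_{h+1}(\cdot,\mu,b)\big].$$
Note that $\mathcal T_hf_{h+1}=\mathcal T_h^{\mu_f}f_{h+1}$.

**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$, and $Q^{\mu_f,\dagger}\in\mathcal F$ for every $f\in\mathcal F$.

**Assumption 2 (Nash completeness).** $\mathcal T_hf_{h+1}\in\mathcal G_h$ for all $f\in\mathcal F$ and $h\in[H]$.

**Assumption 3 (Self-completeness).** $\mathcal T_h^{\mu_g}f_{h+1}\in\mathcal F_h$ for all $f,g\in\mathcal F$ and $h\in[H]$.

Assumption 3 is the strongest closure condition in [8]. It gives Assumption 2 with $\mathcal G=\mathcal F$, and it gives Assumption 1 by backward induction.

**Definition 1 (Eluder dimension).** For a function class $\mathcal U$, let $\dim_{\rm E}(\mathcal U,\omega)$ be the largest length of a sequence $z_1,z_2,\dots$ with the following property. For some $\omega'\ge\omega$, every index $t$ has a *witness* $u_t\in\mathcal U$ such that
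$$\sum_{i<t}u_t(z_i)^2\le\omega'^2<u_t(z_t)^2.$$
The distributional version replaces the points by members of a family of distributions, and evaluations by expectations.

## 3 Main Results

### 3.1 Algorithm

Our algorithm takes a block length $L\in[H]$, an integer dimension bound $d\ge1$, and $\epsilon,\delta\in(0,1)$. Put $n=\lceil H/L\rceil$ and $W=B^{L-1}$. The remaining parameters are
$$T=3d\ell^2,\qquad R=HT+1,\qquad \iota=\log(2RH|\mathcal F||\mathcal G|/\delta),\qquad M=\lceil c\iota/\tau\rceil,\tag{1}$$
$$\kappa=20000\,d\ell^3,\qquad \theta_j=\epsilon^2\kappa^{-j},\qquad \tau=\frac{\theta_{n+1}}{H^2WT}.\tag{2}$$
Here $c$ is a large absolute constant, and $\ell$ is the least positive integer for which $\tau\ge4^{-\ell}$. Thus $\ell=O(H\log(2dH)+\log(W/\epsilon))$.

**The main player.** For a set $\mathcal D_h$ of $M$ transitions at step $h$, define
$$\mathcal L_h(\xi,f)=\frac1M\sum_{(z,r,s')\in\mathcal D_h}\big[\xi(z)-r-V_{f,h+1}(s')\big]^2,\qquad \hat{\mathcal E}_h(f)=\mathcal L_h(f_h,f)-\min_{\xi\in\mathcal G_h}\mathcal L_h(\xi,f).$$
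The quantity $\hat{\mathcal E}_h(f)$ estimates the mean squared Nash Bellman error of $f$. The main player proposes an optimistic function and keeps it if the exploiter finds no error.

> **Algorithm 1: Patch_with_Probe**
>
> 1. Set $\mathcal C\leftarrow\{f\in\mathcal F:\ \dim_{\rm E}(f_h-\mathcal F_h,2^{-\ell})\le2d\ell\text{ for all }h\}$.
> 2. For at most $R$ rounds:
>    - Choose $f\in\arg\max_{f\in\mathcal C}V_{f,1}(s_1)$.
>    - Collect fresh data $(\mathcal D_1,\dots,\mathcal D_H)\leftarrow$ Probe$(f)$.
>    - If $\hat{\mathcal E}_h(f)<100\ell T\tau$ for all $h$, output $\mu_f$ and stop.
>    - Set $\mathcal C\leftarrow\{f'\in\mathcal C:\ \hat{\mathcal E}_h(f')\le\tau\text{ for all }h\}$.

The initialization uses only the known class $\mathcal F$.

**The exploiter.** Define checkpoints $h_j=1+(j-1)L$ for $j\in[n]$, and put $h_0=0$ and $h_{n+1}=H+1$. Throughout Probe$(f)$, the max-player follows $\mu_f$. The min-player builds randomized policies $\lambda_1,\dots,\lambda_n$, where $\lambda_j$ acts uniformly at random after step $h_j$.

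Let $\rho_{j,g}$ be the law of $z_{h_j}$ when she follows $\lambda_{j-1}$ through step $h_{j-1}$ and then follows $\nu_{f,g}$. For $g,g'\in\mathcal F$, define
$$m_j(g,g')=\mathbb E_{\rho_{j,g}}\big(f_{h_j}-g'_{h_j}\big)^2 .$$
The values $m_1$ can be computed exactly, and we set $\hat m_1=m_1$. For $j\ge2$, let $\hat m_j(g,g')$ be the average, over the $M$ episodes played with $\lambda_{j-1}$, of
$$W\cdot\mathbf 1\{b_t=\nu_{f,g,t}(s_t)\text{ for }h_{j-1}<t<h_j\}\cdot\mathbb E_{a\sim\mu_{f,h_j}(s_{h_j})}\big(f_{h_j}-g'_{h_j}\big)^2\big(s_{h_j},a,\nu_{f,g,h_j}(s_{h_j})\big).$$
This variable lies in $[0,W]$ and has mean $m_j(g,g')$.

> **Algorithm 2: Probe$(f)$**
>
> For $j=1,\dots,n$:
>
> 1. Start with an empty list $J$. While some $g,g'\in\mathcal F$ satisfy
> $$\sum_{\tilde g\in J}\hat m_j(\tilde g,g')\le\theta_j\quad\text{and}\quad\hat m_j(g,g')\ge100\ell\theta_j,$$
> append $g$ to $J$. If $J$ ends up empty, set $J=(f)$.
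> 2. Define $\lambda_j$ as follows. Follow $\lambda_{j-1}$ through step $h_{j-1}$. Then follow $\nu_{f,g}$ through step $h_j$, with $g$ drawn uniformly from $J$. Act uniformly afterwards.
> 3. Play $(\mu_f,\lambda_j)$ for $M$ episodes. For $h_j\le h<h_{j+1}$, store the transitions at step $h$ in $\mathcal D_h$.

The exploiter never tries to minimize the reward. It steers towards places where some candidate disagrees with $f$.

### 3.2 Complexity Measure

**Definition 2 ([8]).** The *online BE dimension* is
$$\dim_{\rm OBE}(\mathcal F,\omega)=\max_h\dim_{\rm E}\big(\{f_h-\mathcal T_hf_{h+1}:f\in\mathcal F\},\omega\big).$$
The *multi-agent BE dimension* $\dim_{\rm BE}(\mathcal F,\omega)$ uses the residuals $\{f_h-\mathcal T_h^{\mu_g}f_{h+1}:f,g\in\mathcal F\}$. At each step it takes the smaller of two distributional Eluder dimensions, one over point masses and one over the laws generated by the pairs $(\mu_f,\nu_{f,g})$. It then maximizes over the steps.

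We say that the *online dimension is at most $d$* if $\dim_{\rm OBE}(\mathcal F,\omega)\le d\log_2(2/\omega)$ for all $\omega\in(0,1]$. The logarithm accommodates tabular and linear classes. Our lower bounds do not use it.

For comparison, we recall the two guarantees of [8]. Neither is used in our proofs.

- If $Q^\star\in\mathcal F$ and Assumption 2 holds, then the regret against any opponent is $\tilde O\big(H\sqrt{K\dim_{\rm OBE}(\mathcal F,1/K)\log(|\mathcal F||\mathcal G|)}\big)$.
- If Assumption 1 holds and $\mathcal G$ contains all the backups $\mathcal T_h^{\mu_g}f_{h+1}$, then self-play finds an $O(\epsilon)$-Nash policy in $\tilde O\big(H^2\dim_{\rm BE}(\mathcal F,\epsilon/H)\log(|\mathcal F||\mathcal G|)/\epsilon^2\big)$ episodes.

### 3.3 Theoretical Guarantees

**Theorem 3 (Upper bound).** Suppose Assumptions 1 and 2 hold and the online dimension is at most $d$. For every $L\in[H]$, with probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-Nash policy. The number of episodes is
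$$O\Big(H^4\,B^{L-1}\,\kappa^{\lceil H/L\rceil+3}\,\iota/\epsilon^2\Big),\qquad\text{where }\kappa=O(d\ell^3).$$

The bound depends on neither $|\mathcal A|$ nor the number of states. For $B=1$ and $L=H$ it is polynomial, as it should be for a single agent. For $L=1$ it is also independent of $B$. The next theorem shows that the trade-off between the two exponential factors is real.

**Theorem 4 (Lower bound).** Let $B,q\ge2$ be integers, let $L\in[H-1]$, and put $n'=\lfloor(H-1)/L\rfloor$. There is a family of games with deterministic transitions and $|\mathcal A|=4H+1$, together with a single class $\mathcal F$, such that the following hold.

1. $\log|\mathcal F|\le H\log(1+4HB^L)$.
2. Every game satisfies Assumption 3, and $\dim_{\rm OBE}(\mathcal F,\omega)\le4Hq$ for all $\omega>0$.
3. Any self-play algorithm that outputs a $\frac18$-Nash policy with probability at least $\frac23$ in every game needs more than $\frac1{18}\min\{q^{n'},B^L/n'\}$ episodes.

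Take $B=q=2$ and $L=\lfloor\sqrt{H-1}\rfloor$. Then regret $\mathrm{poly}(H)\sqrt K$ is attainable against every opponent, up to logarithms, while self-play needs $2^{\Omega(\sqrt H)}$ episodes. Optimizing $L$ in both theorems gives matching exponents.

**Corollary 5 (The cost of self-play).** Let $d\ge64H^2$ and $H^{-1}\log d\le\log B\le H\log d$, and put $X=\sqrt{H\log B\log d}$. Consider learning a $\frac18$-Nash policy with probability $\frac23$ when the online dimension is at most $d$.

- Under Assumptions 1 and 2, $e^{O(X)}\log(2|\mathcal F||\mathcal G|)$ episodes suffice.
- $\Omega(e^{X/4}/\sqrt d)$ episodes are necessary, even under Assumption 3 with $\log|\mathcal F|=O(HX)$.

When $B$ is unrestricted and $H$ is fixed, the choice $L=1$ places the dependence on $d$ between $\Omega(d^{H-1})$ and $\tilde O(d^{H+3})$.

In a turn-based game, the Nash operator sees the value of every position at which the min-player is about to move. This changes the answer.

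**Theorem 6 (Turn-based games).** Suppose the game is turn-based, Assumption 3 holds, and the online dimension is at most $d$. With the exploiter of Appendix A.3, Algorithm 1 outputs an $\epsilon$-Nash policy with probability at least $1-\delta$, using
$$\tilde O\big(BH^5d^3\log(|\mathcal F|/\delta)/\epsilon^2\big)$$
episodes.

### 3.4 Adversarial Opponents

A best response minimizes the learner's reward, but it may also teach her quickly. A weaker opponent can do more harm over time by teaching her nothing.

**Theorem 7 (The converse fails).** For every $H\ge3$ there is a family of turn-based games with binary actions, with classes satisfying $\log(|\mathcal F||\mathcal G|)=O(H^2)$, such that the following hold.

1. In every game, Assumption 1 holds, $\mathcal G$ contains all the backups $\mathcal T_h^{\mu_g}f_{h+1}$, and $\dim_{\rm BE}(\mathcal F,\omega)\le4$ for all $\omega>0$.
2. There is one fixed opponent policy such that, for every online learner and every $K\le2^{H-3}$, some game has $\mathbb E\,\mathrm{Reg}(K)\ge K/8$.

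**Remark 8.** In particular, the inequality $\dim_{\rm OBE}\le\dim_{\rm BE}$, used in passing in Appendix C of [8], is false in general. The self-play theorem of [8] is unaffected. Its main player's residuals, and the policy pairs it executes, are covered directly by the definition of $\dim_{\rm BE}$.

## 4 Examples

This section describes the games behind the lower bounds. The proofs are in Appendix B.

**Locks with a secret defence.** Let $\gamma=q^{-1/2}$, $\mathcal A=\{0,1,\dots,4H\}$ and $\mathcal B=[B]$. Divide the first $n'L$ steps into $n'$ blocks of length $L$. A game is specified by a *defence* $x\in[4H]$ and *passwords* $w^1,\dots,w^{n'}\in[B]^L$.

The state consists of the action history and a counter $k$, initially $0$. At the end of block $j$, the counter increases by one unless the min-player's actions in that block spell $w^j$. The only reward comes at step $H$. It is Bernoulli with mean
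$$\tfrac12-\tfrac14\gamma^k\,\mathbf 1\{x\notin\{a_1,\dots,a_H\}\}.$$
So the max-player has $H$ guesses at $x$, and the min-player sets the stakes. An opponent who knows the passwords makes $x$ easy to learn. Without such an opponent, the stakes are too low for $x$ to be detected.

For $v\in[B]^L$, define $\chi_h^v\in\{0,1\}$ as follows. It equals $1$ exactly when $h\le n'L$ and the min-player's actions in the current block, including step $h$, do not form a prefix of $v$. Let $\mathcal F_h$ consist of the constant $\frac12$ and the functions
$$f_h^{y,v}(s,a,b)=\tfrac12-\tfrac14\gamma^{k+\chi_h^v}\,\mathbf 1\{y\notin\{a_1,\dots,a_h\}\},\qquad y\in[4H],\ v\in[B]^L.\tag{3}$$
The max-player breaks ties in favor of action $0$.

**Proposition 9.** Every such game satisfies Assumption 3, and $\dim_{\rm OBE}(\mathcal F,\omega)\le4Hq$ for all $\omega>0$.

A variant shows that the factor $B$ in Theorem 6 is needed.

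**Proposition 10.** For every $B\ge2$ there are turn-based games with $H=2\lceil\log_2B\rceil$ in which learning a $\frac18$-Nash policy with probability $\frac23$ takes $\Omega(B/H)$ episodes. They have a self-complete class whose online dimension and log-cardinality are both $O(H^2)$.

**Linear function approximation.** With one player, linear Bellman completeness suffices for polynomial sample complexity [23]. Its direct analogue for games does not. The example also shows that Theorem 3 needs the best-response part of Assumption 1.

Both players have two actions. Before step $H$, the state records the min-player's actions and the rewards are zero. The state at step $H$ is *special* if those actions spell a password $w\in\{1,2\}^{H-1}$, and *plain* otherwise. Let $D=\mathrm{diag}(1,-1)$. The feature vector is $(1,D_{ab})$ at the special state and $(1,0)$ everywhere else. The final reward has parameter $(\frac12,\frac\sigma2)$ for an unknown sign $\sigma$.

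**Proposition 11.** In these games, the Nash backup of every linear function is linear. A two-element class $\mathcal F=\mathcal G$ contains $Q^\star$, satisfies Assumption 2, and has $\dim_{\rm OBE}\le1$. Yet every algorithm using at most $2^{H-2}$ episodes outputs, in some game, a policy of expected exploitability at least $\frac18$.

**An open and a closed branch.** At step $1$, the min-player chooses a branch. At steps $2,\dots,H$, the max-player enters bits and tries to match a password $(w_2,\dots,w_H)$.

- In the *open* branch, the state is *alive* until a wrong bit is entered, and *dead* afterwards. The final reward is $\frac12$ for a full match and $0$ otherwise.
- In the *closed* branch, the state is the list of bits entered. The final reward is $\frac34$ for a full match and $\frac14$ otherwise.

Let $\mathcal F_1=\{(\frac12,\frac34),(0,\frac14)\}$, listing the open branch first. For $h\ge2$, let $\mathcal F_h$ contain the function $f_h^\emptyset$ that equals $0$ on the open branch and $\frac14$ on the closed one. For each password $v$, it also contains
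$$f_h^v=\begin{cases}\frac12\mathbf 1\{\text{alive and }a_h=v_h\}&\text{on the open branch,}\\[2pt] \frac14+\frac12\mathbf 1\{a_t=v_t\text{ for }2\le t\le h\}&\text{on the closed branch.}\end{cases}$$
Ties are broken so that $f_h^v$ induces the bit $v_h$ at every state, and $f_h^\emptyset$ induces the bit $0$. Let $\mathcal G_h$ consist of all the backups $\mathcal T_h^{\mu_g}f_{h+1}$ in all games of the family. These are the games of Theorem 7.

## 5 Conclusion

The online and multi-agent BE dimensions describe different abilities. Low online dimension lets a learner repair every weakness that it is shown. Finding those weaknesses by self-play costs a root-exponential number of episodes, even under self-completeness, and a polynomial number if the game is also turn-based. Low multi-agent dimension makes self-play efficient but gives no protection against an uninformative opponent.

Three questions remain open. We have not determined the constant in the exponent of Corollary 5. We do not know whether Theorem 4 holds with a constant number of actions for the max-player. We also do not know whether Assumptions 1 and 2 give polynomial sample complexity when $\mathcal F=\mathcal G$ is a full linear class.

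## References

[1] A. Antos, Cs. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

[2] Y. Bai, C. Jin. Provable self-play algorithms for competitive reinforcement learning. arXiv:2002.04017.

[3] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML 2019.

[4] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT 2023.

[5] B. Huang, J. D. Lee, Z. Wang, Z. Yang. Towards general function approximation in zero-sum Markov games. arXiv:2107.14702.

[6] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

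[7] C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815.

[8] C. Jin, Q. Liu, T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. arXiv:2106.03352.

[9] D. Kane, S. Liu, S. Lovett, G. Mahajan, Cs. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

[10] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS 1999.

[11] G. Li, P. Kamath, D. J. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022.

[12] J. Liu, H. Luo, L. J. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

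[14] O. Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. *Nature*, 2019.

[15] T. T. Wang et al. Adversarial policies beat superhuman Go AIs. ICML 2023.

[16] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS 2021.

[17] C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS 2017.

[18] G. Weisz, P. Amortila, Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.

[19] G. Weisz, Cs. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.

[20] Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. arXiv:2002.07066.

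[21] N. Xiong, Z. Liu, Z. Wang, Z. Yang. Sample-efficient multi-agent RL: An optimization perspective. arXiv:2310.06243.

[22] W. Xiong, H. Zhong, C. Shi, C. Shen, T. Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. arXiv:2210.01907.

[23] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.

## A Proofs of the Upper Bounds

We call $\hat m$ an *$\eta$-accurate* estimate of $m\ge0$ if $m\le2\hat m+\eta$ and $\hat m\le2m+\eta$.

The first lemma passes from points to distributions. Its bound does not involve the signal level $\theta$, which may be exponentially small.

**Lemma 12 (Counting).** Let $\mathcal U$ be a class of $[-1,1]$-valued functions with $\dim_{\rm E}(\mathcal U,2^{-\ell})\le2d\ell$. Let $T=3d\ell^2$, $\eta\ge4^{-\ell}$ and $\theta\ge T\eta$. Take distributions $\rho_1,\dots,\rho_{T+1}$ and functions $u_1,\dots,u_{T+1}\in\mathcal U$. For $i\le t$, let $\hat m_{it}$ be an $\eta$-accurate estimate of $m_{it}=\mathbb E_{\rho_i}u_t^2$. Then it is impossible that every $t\le T+1$ satisfies
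$$\sum_{i<t}\hat m_{it}\le\theta\qquad\text{and}\qquad\hat m_{tt}\ge100\ell\theta .$$

*Proof.* Suppose it does. By accuracy, $\sum_{i<t}m_{it}\le3\theta$ and $m_{tt}\ge49\ell\theta$. Every $u\in[-1,1]$ satisfies
$$u^2\le4^{-\ell}+\sum_{\omega\in\{2^{-1},\dots,2^{-\ell}\}}4\omega^2\,\mathbf 1\{|u|>\omega\}.$$
Since $4^{-\ell}\le\theta$, each $t$ has a scale $\omega$ with $\rho_t(|u_t|>\omega)\ge12\theta/\omega^2$. Some scale $\omega$ serves a set $I$ of more than $3d\ell$ indices.

For each $i\in I$, draw $z_i$ from $\rho_i$ conditioned on $|u_i|>\omega$. For $t\in I$,
$$\mathbb E\sum_{i\in I,\,i<t}u_t(z_i)^2\le\frac{\omega^2}{12\theta}\sum_{i<t}m_{it}\le\frac{\omega^2}4 .$$
Call $t$ *good* if the random sum on the left is at most $\omega^2$. By Markov's inequality, each $t$ is good with probability at least $\frac34$. Hence some outcome has at least $\frac34|I|>2d\ell$ good indices. Their points satisfy Definition 1 at scale $\omega\ge2^{-\ell}$, a contradiction. ∎

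We also use two standard consequences of Bernstein's inequality.

**Lemma 13 (Concentration).** There is an absolute constant $c_0$ such that, with $\alpha=c_0\log(2/\delta')/M$, each of the following holds with probability at least $1-\delta'$.

(a) The average of $M$ i.i.d. variables in $[0,W]$ is a $W\alpha$-accurate estimate of their mean.

(b) Let $(z_i,y_i)_{i\le M}$ be i.i.d. with $y_i\in[0,2]$. Let $\phi$ and $\phi^\star=\mathbb E[y\mid z]$ be $[0,1]$-valued. Then the average $\hat X(\phi)$ of $(\phi(z_i)-y_i)^2-(\phi^\star(z_i)-y_i)^2$ satisfies
$$\big|\hat X(\phi)-\mathbb E(\phi-\phi^\star)^2\big|\le\tfrac12\mathbb E(\phi-\phi^\star)^2+\alpha .$$

*Proof.* In (a), the variance is at most $W$ times the mean. In (b), each summand has mean $\mathbb E(\phi-\phi^\star)^2$ and absolute value at most $4|\phi-\phi^\star|$, so its variance is at most $16$ times its mean. Apply Bernstein's inequality and the AM–GM inequality. ∎

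### A.1 The Main Player

**Lemma 14.** Suppose $Q^\star\in\mathcal F$, Assumption 2 holds, and the online dimension is at most $d$. Use the parameters (1) with any $\tau\ge4^{-\ell}$. Suppose each $\mathcal D_h$ consists of $M$ transitions that are i.i.d. given the history before their collection.

Then, with probability at least $1-\delta/2$, Algorithm 1 stops within $R$ rounds, and its final function $f$ satisfies
$$V_{f,1}(s_1)\ge V_1^\star(s_1),\qquad \mathbb E(f_h-\mathcal T_hf_{h+1})^2\le201\ell T\tau\quad\text{for all }h.\tag{4}$$
The expectation is under the sampling law of the final $\mathcal D_h$.

*Proof.* Apply Lemma 13(b) with $y=r+V_{f,h+1}(s')$. Take a union bound over rounds, steps, $f\in\mathcal F$ and $\phi\in\mathcal F_h\cup\mathcal G_h$. For large $c$, the resulting $\alpha$ is at most $\tau/4$.

Since $\mathcal T_hf_{h+1}\in\mathcal G_h$, we have $\min_{\mathcal G_h}\hat X\in[-\alpha,0]$. Therefore $\hat{\mathcal E}_h(f)=\hat X(f_h)-\min_{\mathcal G_h}\hat X$ is a $\tau$-accurate estimate of $\mathbb E(f_h-\mathcal T_hf_{h+1})^2$, in all rounds and for all $h$ and $f$.

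At scale $2^{-\ell}$, the Nash residuals have Eluder dimension at most $d(\ell+1)\le2d\ell$. Because $\mathcal F$ is a product class, these residuals include $\mathcal F_h-\mathcal T_hQ^\star_{h+1}=\mathcal F_h-Q_h^\star$. So $Q^\star$ belongs to the initial set $\mathcal C$. It is never removed, since $\hat{\mathcal E}_h(Q^\star)\le\tau$. This gives the first inequality in (4).

Suppose the stopping test fails at the same step $h$ in $T+1$ rounds. The function chosen in each of these rounds has estimated error at least $100\ell T\tau$ in its own round, and at most $\tau$ in each earlier one. This contradicts Lemma 12 with $\eta=\tau$ and $\theta=T\tau$. So at most $HT$ rounds fail. The second inequality in (4) follows from the stopping test and accuracy. ∎

### A.2 Proof of Theorem 3

By Lemma 13(a) and a union bound, with probability at least $1-\delta/2$ every $\hat m_j(g,g')$ in every round is $W\tau$-accurate. We work on this event and on the event of Lemma 14.

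Every $f\in\mathcal C$ has $\dim_{\rm E}(f_{h_j}-\mathcal F_{h_j},2^{-\ell})\le2d\ell$. Also $TW\tau\le\theta_{n+1}\le\theta_j/2$ for $j\le n$. Lemma 12 with $\eta=W\tau$ and $\theta=\theta_j$ therefore shows that every list $J$ has at most $T$ entries.

Let $f$ be the final function. Write
$$\mu=\mu_f,\qquad g^\star=Q^{\mu,\dagger},\qquad u_h=f_h-g_h^\star,\qquad e_h=f_h-\mathcal T_hf_{h+1}.$$
By Assumption 1, $g^\star\in\mathcal F$.

**Step 1: a two-sided recursion.** The Bellman equation for $g^\star$ gives
$$u_h=e_h+\mathbb P_h\big(V_{f,h+1}-V_{h+1}^{\mu,\dagger}\big).$$
We have $V_{f,h}(s)=\min_bf_h(s,\mu,b)$ and $V_h^{\mu,\dagger}(s)=\min_bg_h^\star(s,\mu,b)$. Hence
$$u_h\big(s,\mu,\nu_{f,f,h}(s)\big)\le V_{f,h}(s)-V_h^{\mu,\dagger}(s)\le u_h\big(s,\mu,\nu_{f,g^\star,h}(s)\big).\tag{5}$$

Fix $j\in[n]$. Let $\mathbb E_g$ denote expectation when the max-player follows $\mu$, and the min-player follows $\lambda_j$ through step $h_j$ and $\nu_{f,g}$ afterwards. Put
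$$Y=\sum_{h_j\le t<h_{j+1}}e_t(z_t)+u_{h_{j+1}}(z_{h_{j+1}}),$$
where $u_{H+1}=0$. Iterating the recursion with (5) gives
$$\mathbb E_f[Y\mid z_{h_j}]\le u_{h_j}(z_{h_j})\le\mathbb E_{g^\star}[Y\mid z_{h_j}].$$
By Jensen's inequality,
$$\mathbb E_{\mu,\lambda_j}u_{h_j}^2\le\mathbb E_fY^2+\mathbb E_{g^\star}Y^2.\tag{6}$$

**Step 2: backward induction.** We claim that
$$m_j(g,g^\star)\le201\ell\theta_j\qquad\text{for all }g\in\mathcal F\text{ and }j\in[n+1],\tag{7}$$
with the convention $m_{n+1}=0$. The case $j=n+1$ is trivial. Assume (7) for $j+1$.

The policy $\lambda_j$ is uniform after step $h_j$. So for $h_j\le t<h_{j+1}$, a change of measure and (4) give
$$\mathbb E_ge_t^2\le B^{t-h_j}\,\mathbb E_{\mu,\lambda_j}e_t^2\le201\ell WT\tau=201\ell\theta_{n+1}/H^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_gY^2\le2L\sum_{h_j\le t<h_{j+1}}\mathbb E_ge_t^2+2m_{j+1}(g,g^\star)\le804\ell\theta_{j+1}.$$
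Since $\kappa\ge6432\ell T$, inequality (6) yields
$$\mathbb E_{\mu,\lambda_j}u_{h_j}^2\le1608\ell\theta_{j+1}\le\frac{\theta_j}{4T}.$$

The left side is the average of $m_j(\tilde g,g^\star)$ over $\tilde g\in J$. As $|J|\le T$, accuracy gives
$$\sum_{\tilde g\in J}\hat m_j(\tilde g,g^\star)\le\theta_j/2+TW\tau\le\theta_j .$$
So when the loop in Probe ended, $g'=g^\star$ met its first condition. This is also true if the list was empty at that point. The second condition must therefore have failed for every $g$, that is, $\hat m_j(g,g^\star)<100\ell\theta_j$. Accuracy now gives (7) for $j$.

**Step 3: conclusion.** By (4), (5) and (7),
$$V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)\le V_{f,1}(s_1)-V_1^{\mu,\dagger}(s_1)\le\sqrt{m_1(g^\star,g^\star)}\le\sqrt{201\ell\epsilon^2/\kappa}\le\epsilon.$$
The number of episodes is at most $RnM=O(H^4T^2W\kappa^{n+1}\iota/\epsilon^2)$, and $T\le\kappa$. ∎

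### A.3 Proof of Theorem 6

Take $\mathcal G=\mathcal F$. Keep the parameters (1), and replace (2) by
$$\tau=\frac{\epsilon^2}{804H^2R\ell T},\qquad\zeta=\frac{\epsilon^2}{25600H^2\ell T}.$$
Let $\ell$ be the least positive integer with $\min\{\tau,\zeta\}\ge4^{-\ell}$. Then $\ell=O(\log(2dH/\epsilon))$.

**Notation.** Fix $\mu=\mu_f$. Let $1=t_1<\dots<t_p$ consist of step $1$ and all steps at which the min-player moves, and put $t_{p+1}=H+1$. For $g\in\mathcal F$, put $v_{p+1}^g=0$ and define
$$v_i^g(s)=\min_bg_{t_i}(s,\mu,b),$$
$$\psi_i^g(s,b)=\mathbb E_\mu\Big[\sum_{t_i\le t<t_{i+1}}r_t+v_{i+1}^g(s_{t_{i+1}})\ \Big|\ s_{t_i}=s,\ b_{t_i}=b\Big],$$
$$\Delta_i^g(s)=\min_b\psi_i^g(s,b)-v_i^g(s).$$

We need three facts.

1. Repeated use of Assumption 3 shows that $\psi_i^g$ lies in $\Phi_i=\{\xi(\cdot,\mu,\cdot):\xi\in\mathcal F_{t_i}\}$.
2. For $g^\star=Q^{\mu,\dagger}$, we have $\Delta_i^{g^\star}=0$.
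3. For $i\ge2$, the max-player has a single action at step $t_i$. Hence $\psi_i^g\in\mathcal F_{t_i}$ and
$$\mathbb P_{t_i-1}\Delta_i^g=\mathcal T_{t_i-1}\psi_i^g-\mathcal T_{t_i-1}g_{t_i}.$$
The first term on the right lies in $\mathcal F_{t_i-1}$. So $\mathbb P_{t_i-1}\Delta_i^g$ is a *Nash* residual at step $t_i-1$.

**The exploiter.** Start with $\mathcal W=\mathcal F$ and perform $R$ passes. Each pass selects $g\in\arg\min_{g\in\mathcal W}v_1^g(s_1)$ and builds a policy $\nu$. For $i=1,\dots,p$, it does the following.

1. Collect $\lceil cB\iota/\zeta\rceil$ episodes, following $(\mu,\nu)$ before step $t_i$ and choosing $b_{t_i}$ uniformly.
2. For every $g'\in\mathcal F$, fit $\hat\psi_i^{g'}\in\Phi_i$ by least squares. Put $\hat\Delta_i^{g'}=\min_b\hat\psi_i^{g'}-v_i^{g'}$.
3. Let $\nu_{t_i}(s)$ minimize $\hat\psi_i^g(s,\cdot)$.
4. Remove from $\mathcal W$ every $g'$ for which the empirical mean of $(\hat\Delta_i^{g'})^2$ exceeds $3\zeta$.

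After the $R$ passes, the exploiter plays $M$ episodes, each with a uniformly chosen one of the $R$ policies. It returns these as $\mathcal D_1,\dots,\mathcal D_H$.

**Concentration.** By Lemma 13 and a union bound, the following holds for all batches and all $g'$ with probability at least $1-\delta/2$. Under the batch's law of $s_{t_i}$,
$$\mathbb E\max_b\big(\hat\psi_i^{g'}-\psi_i^{g'}\big)^2\le\zeta,\tag{8}$$
and the empirical mean of $(\hat\Delta_i^{g'})^2$ is $\zeta$-accurate. For (8), the maximum over $b$ is at most $B$ times the uniform average. For the second claim, $\hat\Delta_i^{g'}$ ranges over a fixed class of at most $|\mathcal F|^2$ functions.

By (8), $\mathbb E(\hat\Delta_i^{g'}-\Delta_i^{g'})^2\le\zeta$. Hence $g^\star$ is never removed. Moreover, any $g'$ that survives a batch has $\mathbb E(\hat\Delta_i^{g'})^2\le7\zeta$, and so
$$\mathbb E(\Delta_i^{g'})^2\le16\zeta\tag{9}$$
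under that batch's law.

**Some pass finds a good response.** Call a pass *bad at $i$* if its function $g$ has $\mathbb E_{\mu,\nu}\Delta_i^g>\epsilon/(4H)$. Since $s_1$ is fixed, (9) shows that only the first pass can be bad at $i=1$.

For $i\ge2$, suppose that $T+1$ passes are bad at $i$. Associate with each its law of $z_{t_i-1}$ and its Nash residual $\mathbb P_{t_i-1}\Delta_i^g$. By Jensen's inequality, each residual has second moment at least $\epsilon^2/(16H^2)=100\ell\cdot16T\zeta$ under its own law. By Jensen's inequality and (9), it has second moment at most $16\zeta$ under each earlier law. This contradicts Lemma 12, applied to the exact moments with $\eta=16\zeta$ and $\theta=16T\zeta$.

So at most $HT<R$ passes are bad at some $i$. In any other pass, telescoping and (8) give
$$V_1^{\mu,\nu}(s_1)-v_1^g(s_1)=\sum_{i=1}^p\mathbb E_{\mu,\nu}\big[\psi_i^g(s_{t_i},b_{t_i})-v_i^g(s_{t_i})\big]\le\sum_{i=1}^p\big(\mathbb E_{\mu,\nu}\Delta_i^g+2\sqrt\zeta\big)\le\frac\epsilon2.$$
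Also $v_1^g(s_1)\le v_1^{g^\star}(s_1)=V_1^{\mu,\dagger}(s_1)$. Thus this $\nu$ is an $\epsilon/2$-best response to $\mu$.

**Conclusion.** Apply this to the final round of Algorithm 1, with $e_h=f_h-\mathcal T_hf_{h+1}$. The policy $\nu$ has weight $1/R$ in the returned data, so (4) gives
$$\mathbb E_{\mu,\nu}e_h^2\le201R\ell T\tau=\frac{\epsilon^2}{4H^2}.$$
Since $V_{f,h}(s)\le f_h(s,\mu,b)$ for every $b$, telescoping yields
$$V_1^\star(s_1)\le V_{f,1}(s_1)\le V_1^{\mu,\nu}(s_1)+\sum_h\mathbb E_{\mu,\nu}e_h\le V_1^{\mu,\dagger}(s_1)+\epsilon .$$
The number of episodes is $O(R^2HB\iota/\zeta+R\iota/\tau)=O(BH^5T^3\ell\iota/\epsilon^2)$. ∎

## B Proofs of the Lower Bounds

### B.1 Locks with a Secret Defence

*Proof of Proposition 9.* Consider $f_h^{y,v}$ at a state whose history does not contain $y$. Row $y$ is identically $\frac12$, and all other entries are smaller. At every other state, the matrix is identically $\frac12$. So the induced policy plays $y$ if $y$ has not been played yet, and plays $0$ otherwise. The constant function induces action $0$. In all cases $V_{f,h}\equiv\frac12$.

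*Self-completeness.* At step $H$, every backup equals $r_H=f_H^{x,v}$. Let $h<H$. The backup of the constant $\frac12$ is $\frac12$, so take $f_{h+1}=f_{h+1}^{y,v}$.

If $g_{h+1}$ has the same index $y$, then $y$ is in the history once $\mu_g$ has moved at step $h+1$. The backup is then $\frac12$.

Otherwise $\mu_g$ does not play $y$ at that step. Writing $k'$ for the counter at step $h+1$,
$$\mathcal T_h^{\mu_g}f_{h+1}=\tfrac12-\tfrac14\gamma^{k'+\min_b\chi_{h+1}^v}\,\mathbf 1\{y\notin\{a_1,\dots,a_h\}\}.$$
If $h$ is the last step of block $j$, then $k'=k+\chi_h^{w^j}$ and $\min_b\chi_{h+1}^v=0$, so the backup is $f_h^{y,w^j}$. At any other step, $k'=k$ and $\min_b\chi_{h+1}^v=\chi_h^v$, so the backup is $f_h^{y,v}$.

*Online dimension.* For $h<H$, every Nash backup is $\frac12$. The nonzero residuals are thus the functions $f_h^{y,v}-\frac12$. By (3), two residuals $u,u'$ with the same $y$ satisfy $|u|\ge\gamma|u'|$ pointwise.

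Suppose $q+1$ witnesses in Definition 1 share an index $y$. Let $t$ be the last of their positions, and let $I$ contain the other $q$. Then
$$\sum_{i<t}u_t(z_i)^2\ge\gamma^2\sum_{i\in I}u_i(z_i)^2>q\gamma^2\omega'^2=\omega'^2,$$
a contradiction. So the sequence has length at most $4Hq$.

At step $H$ we have $\chi_H^v=0$, so there are at most $4H$ nonzero residuals. No function can be a witness twice. ∎

*Proof of Theorem 4.* Parts 1 and 2 follow from (3) and Proposition 9. For part 3, draw $x$ and $w=(w^1,\dots,w^{n'})$ uniformly. Let $P_{x,w}$ be the law of the algorithm's $N$ episodes and its output.

We compare this with two auxiliary environments, in both of which the counter increases after every block. In the first, the reward formula is unchanged, and we call the resulting law $P_x$. In the second, the reward has mean $\frac12$, and we call the law $P_0$.

The runs under $P_{x,w}$ and $P_x$ can be coupled to agree until the min-player spells $w^j$ in some block $j$. Since $P_x$ does not depend on $w$,
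$$\mathbb E_w\,\mathrm{TV}(P_{x,w},P_x)\le Nn'B^{-L}.$$
Under $P_x$, each reward mean is within $\gamma^{n'}/4$ of $\frac12$. The chain rule and the bound $\mathrm{kl}(\frac12-\Delta,\frac12)\le4\Delta^2$ give $\mathrm{KL}(P_x\Vert P_0)\le Nq^{-n'}/4$. By Pinsker's inequality,
$$\mathrm{TV}(P_x,P_0)\le\sqrt{Nq^{-n'}/8}.$$

Now fix $w$ and any policy $\mu$, and let the min-player enter the correct passwords. The counter stays at $0$, and the law of the actions does not depend on $x$. Let $p_x$ be the probability that $\mu$ plays $x$ at some step. Then $\sum_xp_x\le H$.

The Nash value is $\frac12$, so the exploitability of $\mu$ in the game $(x,w)$ is at least $(1-p_x)/4$. Thus $\mu$ can be $\frac18$-Nash only if $p_x\ge\frac12$. This holds for at most half of the $4H$ values of $x$.

Under $P_0$, the output is independent of $(x,w)$. The average probability of success is therefore at most
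$$\frac12+\sqrt{Nq^{-n'}/8}+Nn'B^{-L}.$$
If $N\le\frac1{18}\min\{q^{n'},B^L/n'\}$, this is at most $\frac12+\frac1{12}+\frac1{18}<\frac23$. ∎

*Proof of Corollary 5.* Let $L_0=\sqrt{H\log d/\log B}\in[1,H]$ and $L=\lceil L_0\rceil\le2L_0$. Then
$$X=L_0\log B=(H/L_0)\log d,\qquad \log d\le X\le H\log d.$$

In Theorem 3, we have $W\le e^X$. Hence $\ell=O(H\log d)$ and $\kappa=d^{O(1)}$. This gives the upper bound.

In Theorem 4, take $q=\lfloor d/(4H)\rfloor\ge\sqrt d$. Since $n'\ge H/L-1$, we have $q^{n'}\ge e^{X/4}/\sqrt d$. Also $B^L/H\ge e^X/\sqrt d$, and $\log|\mathcal F|=O(HX)$. This gives the lower bound when $L<H$. When $L=H$, we have $e^{X/4}/\sqrt d\le1$, and the claim is trivial. ∎

*Proof of Proposition 10.* Use $H/2$ locks of length one, with $q=2$. The min-player tries a lock at each odd step, and the max-player makes a guess at each even step. Define $\mathcal F$ by (3), with $\chi_h^v=0$ at even steps.

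At an odd step, the computation in Proposition 9 applies unchanged. All backups lie in $\mathcal F_h$, the Nash backups are constant, and the dimension is at most $8H$. At an even step $h<H$, the backup of $f_{h+1}^{y,v}$ is $f_h^{y,v}$. At every even step $|\mathcal F_h|\le4H+1$, so there are at most $(4H+1)^2$ residuals.

The proof of Theorem 4 now gives the lower bound $\frac1{18}\min\{2^{H/2},2B/H\}=\Omega(B/H)$. ∎

### B.2 Linear Function Approximation

*Proof of Proposition 11.* The matrix game $\beta D$ has value $0$ for every real $\beta$. For $\beta\ge0$, the first row and second column form a saddle point, and the case $\beta<0$ is symmetric. So the linear function with parameter $(\alpha,\beta)$ has Nash value $\alpha$ at every state. Its Nash backup is the constant $\alpha$, which is linear. The backup at step $H$ is the reward, which is also linear.

Take $\mathcal F_h=\{\frac12\}$ for $h<H$, and let $\mathcal F_H$ consist of the two possible reward functions. This class contains $Q^\star$, is closed under Nash backups, and has one nonzero residual.

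Draw $w$ and $\sigma$ uniformly, and couple the run with one in which the final state is always plain. With probability at least $1-N2^{1-H}\ge\frac12$, the password is never entered. On that event, the output is the same for both signs.

Let $p$ be the probability that the output plays the first row at the special state, when the opponent enters $w$. Its exploitability is at least $(1-p)/2$ if $\sigma=1$, and at least $p/2$ if $\sigma=-1$. The average over $\sigma$ is at least $\frac14$, so the expected exploitability is at least $\frac18$. ∎

### B.3 Adversarial Opponents

*Proof of Theorem 7.* Every induced policy $\mu_f$ plays a state-independent bit $c_h$ at each step $h\ge2$. For $h\ge2$, the function $Q_h^{\mu_f,\dagger}$ equals $f_h^w$ if $c_t=w_t$ for all $t>h$, and equals $f_h^\emptyset$ otherwise. At step $1$, it is one of the two members of $\mathcal F_1$. The choice $c=w$ gives $Q^\star$, with value $\frac12$. So Assumption 1 holds.

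Completeness holds by the definition of $\mathcal G$. Each $\mathcal F_h$ and $\mathcal G_h$ has $2^{O(H)}$ members.

Both members of $\mathcal F_1$ are strictly smaller on the open branch. Every $\nu_{f,g}$ therefore chooses that branch. At each step, the pairs $(\mu_f,\nu_{f,g})$ generate at most four distributions, namely the point masses on two states and two bits. No distribution can occur twice in the distributional version of Definition 1. Hence $\dim_{\rm BE}\le4$.

Now let the opponent always choose the closed branch, and draw $w$ uniformly. Until the learner enters $w$, her observations do not depend on it. So she enters it within $K$ episodes with probability at most $K2^{1-H}\le\frac14$. Her expected total reward is at most $\frac K4+\frac14\cdot\frac K2=\frac{3K}8$. The expected regret is therefore at least $K/8$ on average over $w$, and hence for some $w$. ∎
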